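# APPROXIMATING REAL SOLUTIONS OF RANDOM POLYNOMIAL EQUATIONS BY COMBINING NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ real homogeneous polynomial equations in $d$ unknowns, with Gaussian (Kostlan) coefficients and degrees between $2$ and $d^2$. We construct a randomized Newton-like method which, with probability tending to one as $d\to\infty$, reaches a point where the Newton–Kantorovich hypothesis holds. If $n\le d-C\ln d$, it takes $O(\ln d)$ steps. For quadratic equations with $n\ge d-\sqrt d$, every method that uses only values and Jacobians needs this order of evaluations. For square systems ($n=d-1$), repeated runs give such a point after $d^{O(\ln d)}$ evaluations. This solves the real version of Smale's 17th problem, in the high-probability sense, in quasi-polynomial time, and in polynomial time when one degree is at least $\ln d$.

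*Mathematics Subject Classification.* 65H10, 65Y20, 60G15, 60B20.

*Key words and phrases.* Newton-like method, Newton–Kantorovich hypothesis, semilocal convergence, random polynomial system, real solution, Smale's 17th problem.

## 1. Introduction

The problem studied here is that of approximating a nonzero real solution $x^*$ of

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^d\to\mathbb R^n$, $n\le d-1$, has components

$$F_i(x)=p_i^{-1/2}\langle W_i,x^{\otimes p_i}\rangle,\qquad 2\le p_i\le d^2.\tag{2}$$

All entries of the tensors $W_i$ are independent standard Gaussian variables. This is the Kostlan distribution, and the factors $p_i^{-1/2}$ do not change the solutions. We call the case $n=d-1$ *square*, since setting $x_d=1$ gives $n$ dense equations in $n$ unknowns.

Newton's method

$$y_{j+1}=y_j-F'(y_j)^{-1}F(y_j),\qquad (j\ge0),\tag{3}$$

applied on an $n$-dimensional affine subspace, converges if the Newton–Kantorovich hypothesis holds at $y_0$. When it fails, Argyros [1] runs a slower method for $N$ steps and passes the last iterate to (3). His first method, the modified Newton-like method, needs a hypothesis of the same type, with a center-Lipschitz constant. For (2), both hypotheses can fail by a factor of almost $d$ (Example 3.5). We ask whether another first method needs no hypothesis on the initial guess, and how large $N$ must then be.

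Finding a starting point for (3) in polynomial time is Smale's 17th problem [17]. Over the complex numbers it was solved by continuation methods [3], [6], [10]. These do not provide real solutions: real paths meet singular systems, and the expected number of real solutions is only the square root of the number of complex ones [16]. Real solutions nevertheless exist with probability tending to one [19].

The closest work is by Montanari and Subag. They determined when Lipschitz algorithms find near-solutions in the regime $n/d\to\alpha$ [12], [14]. In [13] they found starting points for (3) in polynomial time in two cases:

- $n\le d-C\sqrt{d\ln d}$, when the degrees are at most $d^2$;
- $n=d-1$, when some degree exceeds $d^2$.

For square systems of bounded degree we know of no earlier bound that is subexponential in $d$.

Our first method has the form

$$x_j=c_j\,[x_{j-1}-A_jF(x_{j-1})]+\beta_j\xi_j,\qquad(1\le j\le N).\tag{4}$$

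Here $A_j$ is zero or a Levenberg–Marquardt inverse [11] of the Jacobian, and $\xi_j$ is a random null vector of the Jacobian. A regularized step leaves a residual in the directions where the Jacobian is nearly singular. Steps along null vectors change the residual only to second order, but they change the Jacobian to first order. After a bounded number of them, the leftover residual is again cheap to remove.

We show that $N=O(\ln d)$ suffices when $n\le d-C\ln d$ (Theorem 2.3). We deduce that $d^{O(\ln d)}$ evaluations suffice for square systems (Theorem 3.1). For nearly square quadratic systems, $N$ cannot be of smaller order than $\ln d$ (Theorem 3.3). We do not obtain polynomial time for square systems whose degrees are all $o(\ln d)$.

The use of mutually orthogonal steps comes from Subag [18] and from [12], [13]. Conditioning on past evaluations follows Bolthausen [5]; see [4] for random functions. The one-row argument leading to (24) is a regularized form of an argument of Sankar, Spielman and Teng [15].

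## 2. Semilocal Convergence Analysis

Throughout, $d$ is sufficiently large and implied constants are absolute. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices. A *standard* vector or matrix has independent $N(0,1)$ entries. Cost is counted in real arithmetic, with elementary functions and Gaussian random numbers at unit cost.

We first recall the Newton–Kantorovich theorem in affine invariant form [7], [9].

**Theorem 2.1.** *Let $F$ be Fréchet differentiable on a convex subset $D$ of a Banach space, with $F'(y_0)$ invertible. Assume that for all $x,y\in D$*

$$\|F'(y_0)^{-1}F(y_0)\|\le\eta,\qquad \|F'(y_0)^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|,$$

*that $D$ contains the closed ball $\bar U(y_0,2\eta)$, and that*

$$h=K\eta\le\tfrac12.\tag{5}$$

*Then (3) is well defined and converges to a zero $x^*\in\bar U(y_0,2\eta)$, with $\|y_j-x^*\|\le2^{1-j}(2h)^{2^j-1}\eta$.*

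For a unit vector $y$, let $\sigma(y)$ be the $n$-th singular value of $F'(y)(I-yy^T)$, and let $X_y\subset y^\perp$ be the row space of this matrix. We call $y$ a *starting point* if

$$|F(y)|\le d^{-23},\qquad\sigma(y)\ge d^{-8}.\tag{6}$$

**Lemma 2.2.** *With probability at least $1-e^{-d}$,*

$$\max_i\ \sup_{|x|=1}|F_i(x)|\le d.\tag{7}$$

*If (7) holds and $y_0$ is a starting point, then the restriction of $F$ to $y_0+X_{y_0}$ satisfies the hypotheses of Theorem 2.1 with $h=1/d$. Hence (3) converges to a nonzero real solution $x^*$, and*

$$|y_j-x^*|\le(2/d)^{2^j}.\tag{8}$$

*Proof.* By Banach's theorem [2], the supremum $a_i$ of $|F_i|$ on the unit sphere equals the norm of the associated symmetric multilinear form. So $F_i$ is $p_ia_i$-Lipschitz on the unit ball, and $a_i$ is at most twice the maximum over a $1/(2p_i)$-net. There is such a net with at most $(5p_i)^d$ points. Thus (7) fails with probability at most $2d(5d^2)^de^{-d^2/8}\le e^{-d}$.

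Under (7), the same theorem gives $\|F''(x)\|\le3d^5\sqrt n\le d^6$ for $|x|\le1+d^{-2}$. We can therefore take $K=d^{14}$ and $\eta=d^{-15}$. □

We now specify method (4). Set

$$\varepsilon=\tfrac1{1600},\quad M=100\varepsilon^{-2},\quad \ell=\lceil\ln d\rceil,\quad k=M^6\ell,\quad m=\lceil\sqrt d\,\rceil,\quad\Delta=\operatorname{diag}(p_i-1).$$

For $0\le q\le100\ell$, set

$$t_q=2^{-q}\ell^{-2/7},\quad \Sigma_q=I-e^{-Mt_q\Delta},\quad\mu_q=\varepsilon^2(k+\operatorname{tr}\Sigma_q),\quad b_q=\ell+q(M^2+1).\tag{9}$$

The number of steps is $N=b_{100\ell}=O(\ln d)$. Note that $N+1\le k$.

Assume $n=d-3k$. The method uses only the restriction of $F$ to the first $\nu=n+2k$ variables. The other $k$ variables stay zero until (3) begins.

Choose $x_0$ uniformly on the unit sphere of $\mathbb R^\nu$. Let $V_j=\operatorname{span}(x_0,\dots,x_j)$, let $P_j$ be the orthogonal projector onto $V_j^\perp\subset\mathbb R^\nu$, and put

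$$r_j=F(x_j),\qquad J_j=F'(x_j)P_j.$$

Step $j$ has a size $\tau_j$, and we put $c_j=e^{-\tau_j/2}$, $s_j=(1-c_j^2)^{1/2}$. The vector $\xi_j$ is the normalized projection of a new standard vector $\omega_j$ onto $V_{j-1}^\perp\cap\ker J_{j-1}$. This space has dimension at least $k$. There are three kinds of steps.

(i) *Opening steps*, $1\le j\le\ell$. Take $\tau_j=\tau=\ell^{-7/8}$ and $A_j=0$. In these steps only, the last $m$ rows of $J_{j-1}$ are ignored in the choice of $\xi_j$, so that it is drawn from a space of dimension at least $m$.

(ii) *Correction steps*, $j=b_q+1$ with $q<100\ell$. Take $\tau_j=t_q$ and

$$A_j=J_{j-1}^T\,(J_{j-1}J_{j-1}^T+\mu_q\Sigma_q)^{-1}.$$

If $|A_jr_{j-1}|>s_j$, replace $A_j$ by $0$.

(iii) *Null steps*, $b_{q-1}+1<j\le b_q$. Take $\tau_j=t_q/M$ and $A_j=0$.

In all cases $\beta_j=(s_j^2-c_j^2|A_jr_{j-1}|^2)^{1/2}$. The vector $A_jr_{j-1}$ lies in $V_{j-1}^\perp$ and is orthogonal to $\xi_j$. Hence (4) reads

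$$x_j=c_jx_{j-1}+s_jv_j,\tag{10}$$

where $v_0=x_0,v_1,\dots,v_N$ are orthonormal. In particular $|x_j|=1$.

Our main result on the combination of (4) and (3) is the following.

**Theorem 2.3.** *Let $F$ be given by (2), with $n\le d-3k$. If $n<d-3k$, first append independent quadratic equations of type (2) to reach $d-3k$ equations. Then, with probability $1-O(d^{-1/2})$:*

(a) *the last iterate of (4) satisfies*

$$|F(x_N)|\le d^{-24},\qquad\sigma(x_N)\ge d^{-5};\tag{11}$$

(b) *Newton's method on $x_N+X_{x_N}$, started at $y_0=x_N$, converges to a nonzero real solution of (1), and (8) holds.*

*Each step of (4) costs one evaluation of $(F,F')$ and $O(d^3)$ further operations.*

The proof needs three lemmas and some standard estimates. Let $g$ be a standard vector, $a$ a fixed vector, $0\preceq R\preceq I$ and $\kappa\ge\operatorname{tr}R$. Then

$$\mathbb P(g^TRg>2\kappa)\le e^{-\kappa/8},\tag{12}$$

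$$\mathbb P\big((a+g)^TR(a+g)<\tfrac12\operatorname{tr}R\big)\le e^{-\operatorname{tr}R/12}.\tag{13}$$

These follow from $\mathbb Ee^{g^TRg/4}\le2^{\operatorname{tr}R/2}$ and $\mathbb Ee^{-(a+g)^TR(a+g)/2}\le2^{-\operatorname{tr}R/2}$. If $v$ is uniform on the unit sphere of a subspace of dimension at least $\kappa$, then for every fixed $u$

$$\mathbb Ee^{\langle u,v\rangle}\le e^{|u|^2/(2\kappa)},\quad\text{so that}\quad\mathbb P(|\langle u,v\rangle|>t|u|)\le2e^{-\kappa t^2/2}.\tag{14}$$

Finally, for a standard matrix with both sizes at most $d$ (see [15], [20]),

$$\mathbb P\big(\text{all singular values lie in }[d^{-2},3\sqrt d\,]\big)=1-O(d^{-1/2}).\tag{15}$$

The first lemma describes any method with orthogonal steps. Quantities with index $-1$ are zero.

**Lemma 2.4.** *Let $F$ be of type (2) on $\mathbb R^\nu$. Let $v_0,v_1,\dots$ be orthonormal, with $V_j=\operatorname{span}(v_0,\dots,v_j)$. Assume that each $v_j$ is determined by the values of $F,F'$ on $V_{j-1}$ and by a random seed $\omega$ independent of $F$. Define $x_j$ by (10), with nonrandom $c_j\in[0,1)$ and $c_0=0$, and put*

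$$\Lambda_j=\operatorname{diag}(c_j^{p_i-1}),\qquad S_j=(I-\Lambda_j^2)^{1/2}.$$

*Let $G_j'$ be auxiliary independent standard $n\times\nu$ matrices, independent of $(F,\omega)$.*

*Then there are standard vectors $z_j$, standard matrices $G_j$, and nonrandom diagonal matrices $B_j$, such that*

$$r_j=\Lambda_j(c_jr_{j-1}+s_jJ_{j-1}v_j)+B_jz_j,\qquad B_j^2\preceq\tfrac12s_j^2S_j^2,\tag{16}$$

$$J_j=H_jP_j,\qquad H_j=\Lambda_jH_{j-1}+S_jG_j,\qquad G_j(I-P_j)=G_j'(I-P_j).\tag{17}$$

*All the $z_j$, $G_j$ and $\omega$ are mutually independent. More precisely, $(z_j,G_j)$ is independent of the collection formed by $\omega$, $v_0,\dots,v_j$ and the earlier pairs. Each $H_j$ is standard. If $c_j=0$, then $B_j^2=\operatorname{diag}(1/p_i)$.*

*Proof.* For an equation of degree $p$, let $E_j$ be the span of the product tensors having at least $p-1$ factors in $V_j$. Let $\mathcal F_j$ be generated by $\omega$, by $G_0',\dots,G_j'$, and by the projections of the $W_i$ onto the corresponding spaces $E_0,\dots,E_j$. It determines $F$ and $F'$ on $V_j$.

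The spaces $E_j$ increase, and $E_j$ is $\mathcal F_{j-1}$-measurable. By induction, given $\mathcal F_{j-1}$, the components of the $W_i$ orthogonal to $E_{j-1}$ are independent and standard.

Write $c=c_j$, $s=s_j$, and let $T_j(w)$ be the derivative of $x\mapsto x^{\otimes p}$ at $x_j$ in direction $w$. The projection of $x_j^{\otimes p}$ onto $E_{j-1}$ is

$$c^px_{j-1}^{\otimes p}+c^{p-1}s\,T_{j-1}(v_j).$$

This gives the first term of (16). The remainder lies in $V_j^{\otimes p}$. If $Y$ is binomial with parameters $p$ and $s^2$, the squared norm of the remainder is

$$\mathbb P(Y\ge2)\le\tfrac12\mathbb E[Y\,1_{Y\ge2}]=\tfrac12ps^2(1-c^{2p-2}).$$

This gives the second term of (16) and the bound on $B_j$.

On $V_j^\perp$, the map $w\mapsto p^{-1/2}T_j(w)$ is an isometry. Its projection onto $E_{j-1}$ is $c^{p-1}p^{-1/2}T_{j-1}(w)$. The remainder is therefore $(1-c^{2p-2})^{1/2}$ times an isometry, and its range is orthogonal to $V_j^{\otimes p}$. Hence

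$$J_j=\Lambda_jJ_{j-1}P_j+S_jG_jP_j,$$

where, given $\mathcal F_{j-1}$, $G_jP_j$ is standard on $V_j^\perp$ and independent of $z_j$.

Complete $G_j$ on $V_j$ by $G_j'$. Then $(z_j,G_j)$ is standard, independent of $\mathcal F_{j-1}$, and $\mathcal F_j$-measurable. Since $\Lambda_j^2+S_j^2=I$, each $H_j$ is standard. □

We shall use the Schur complement formula in the following form. If $X$ has rows $X_i$, and $X_{(i)}$ is $X$ with row $i$ removed, then

$$[(I+XX^T)^{-1}]_{ii}=\frac1{1+X_iR_iX_i^T},\qquad R_i=(I+X_{(i)}^TX_{(i)})^{-1}.\tag{18}$$

Moreover, $\operatorname{tr}R_i-\operatorname{tr}(I+X^TX)^{-1}\in[0,1]$.

**Lemma 2.5.** *Let $H$ be a standard $n\times(n+2k)$ matrix, and let $\Sigma$ be diagonal with entries in $(0,1]$. Put $L=k+\operatorname{tr}\Sigma$, $\mu=\varepsilon^2L$ and*

$$\theta(J)=\operatorname{tr}\,\mu\Sigma\,(JJ^T+\mu\Sigma)^{-1}.$$

*With probability at least $1-2ne^{-k/6}$, every orthogonal projector $P$ of corank at most $k$ satisfies*

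$$\theta(HP)\le2L,\qquad k+\theta(HP)\ge\frac{\mu}{6\varepsilon}.\tag{19}$$

*Proof.* Let $X=(\mu\Sigma)^{-1/2}H$. The matrix $(I+XPX^T)^{-1}-(I+XX^T)^{-1}$ is positive semidefinite, of rank at most $k$ and norm at most one. So

$$\theta(H)\le\theta(HP)\le\theta(H)+k.$$

Put $\kappa=\operatorname{tr}(I+X^TX)^{-1}=2k+\theta(H)$. The $i$-th row $g_i^T$ of $H$ is independent of $R_i$, and $2k\le\kappa\le\operatorname{tr}R_i\le\kappa+1$. By (12) and (13), with the stated probability, $\kappa/2\le g_i^TR_ig_i\le3\kappa$ for all $i$. Then (18) gives

$$\frac{\mu\operatorname{tr}\Sigma}{\mu+3\kappa}\le\theta(H)=\sum_i\frac{\mu\Sigma_{ii}}{\mu\Sigma_{ii}+g_i^TR_ig_i}\le\frac{2\mu\operatorname{tr}\Sigma}{\kappa}.$$

Since $\kappa\ge\theta(H)$, the upper bound yields $\theta(H)\le\sqrt2\,\varepsilon L$. This proves the first inequality in (19).

Suppose $\kappa<\varepsilon L/3$. Then $\operatorname{tr}\Sigma\ge5L/6$ and $\mu+3\kappa\le2\varepsilon L$. The lower bound yields $\kappa\ge5\varepsilon L/12$, a contradiction. Hence $k+\theta(HP)\ge\kappa/2\ge\varepsilon L/6$. □

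**Lemma 2.6.** *Let $A$ be a fixed matrix with at most $d$ columns, and let $0<\alpha\le1$. Assume that $A^TA$ has at most $l\le d$ eigenvalues below $\alpha^2$. If $B$ is standard, with $l$ rows and as many columns as $A$, then with probability $1-O(d^{-1/2})$*

$$A^TA+B^TB\succeq(\alpha d^{-3})^2I.$$

*Proof.* Let $U$ be the span of the eigenvectors belonging to those eigenvalues. By (15) we may assume $\|B\|\le3\sqrt d$ and $|Bu|\ge d^{-2}|u|$ on $U$. Write $w=u+u'$ with $u\in U$ and $u'\perp U$. Then

$$|u'|\le|Aw|/\alpha,\qquad|u|\le d^2\big(|Bw|+3\sqrt d\,|u'|\big).$$

So $|w|\le\alpha^{-1}d^3\max(|Aw|,|Bw|)$. □

*Proof of Theorem 2.3.* Removing equations does not increase $|F|$ or decrease $\sigma$, so we may assume $n=d-3k$. Part (b) follows from (a) and Lemma 2.2.

By (16) and (17), $v_j$ is a function of $x_0,\omega_1,\dots,\omega_j$ and of the pairs $(z_i,G_i)$ with $i<j$. Define the norms

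$$\|r\|_q^2=r^T(J_{b_q}J_{b_q}^T+\mu_q\Sigma_q)^{-1}r=\min\big\{|u|^2+|w|^2:\ r=J_{b_q}u+(\mu_q\Sigma_q)^{1/2}w\big\}.\tag{20}$$

We shall show by induction on $q$ that

$$\|r_{b_q}\|_q^2\le t_q/2.\tag{21}$$

*The case $q=0$.* In the opening steps, the first $n-m$ coordinates of $J_{j-1}v_j$ vanish. By (16), the first $n-m$ coordinates of $r_\ell$ are independent centered Gaussians of variance at most $e^{-\ell\tau}+\tau/2\le\tau$.

The point $x_\ell$ is independent of the last $m$ equations. So the last $m$ coordinates of $r_\ell$ are independent centered Gaussians of variance at most one. By (12), $|r_\ell|^2\le2n\tau+2m$ except with probability $2e^{-m/8}$.

We have $\Sigma_0\succeq t_0I$, $\mu_0\ge\varepsilon^2nt_0$ and $\tau=o(t_0^3)$. Therefore

$$\|r_\ell\|_0^2\le\frac{2n\tau+2m}{\varepsilon^2nt_0^2}\le\frac{t_0}2.$$

*The residual after one cycle.* Assume (21) for $q-1$. Write $t,\Sigma,\mu$ for $t_q,\Sigma_q,\mu_q$, and put $L=k+\operatorname{tr}\Sigma$. The cycle consists of the correction step $a=b_{q-1}+1$, of size $2t$, followed by $M^2$ null steps ending at $b=b_q$. Let $c,\Lambda,S,B$ be the common coefficients of these null steps. Then

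$$\Lambda^{2M^2}=e^{-Mt\Delta},\qquad\sum_{i=0}^{M^2-1}\Lambda^{2i}S^2=\Sigma.$$

Let $(u,w)$ attain the minimum in (20) for $\|r_{a-1}\|_{q-1}$. Then $|u|^2+|w|^2\le t\le s_a^2$. So $A_a$ is not replaced by zero, and $u=A_ar_{a-1}$. By (16), $r_b=f+\zeta$, where

$$f=(c\Lambda)^{M^2}c_a\Lambda_a(\mu_{q-1}\Sigma_{q-1})^{1/2}w,\qquad\zeta=(c\Lambda)^{M^2}B_az_a+\sum_{j=a+1}^b(c\Lambda)^{b-j}Bz_j.$$

We have $\Sigma_{q-1}\preceq2\Sigma$, $\mu_{q-1}\le2\mu$, $B_a^2\preceq2t^2\Delta$ and $B^2\preceq\frac t{2M}S^2$. Using also $xe^{-x}\le1-e^{-x}$, we get

$$|(\mu\Sigma)^{-1/2}f|^2\le4t,\qquad\operatorname{Cov}\zeta\preceq2t^2\Delta e^{-Mt\Delta}+\frac t{2M}\Sigma\preceq\frac{3t}M\Sigma.\tag{22}$$

By Lemma 2.5, (19) holds for $H_b$ except with probability $2ne^{-k/6}$. We estimate $\zeta$ and $f$ in turn.

*The noise term.* Suppose that, given $J_b$, a vector $\chi$ is centered Gaussian with covariance $\lambda C$, where $C\preceq\Sigma$. Then $\mu\|\chi\|_q^2$ has the conditional law of $\lambda g^TRg$, where

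$$R=\mu C^{1/2}(J_bJ_b^T+\mu\Sigma)^{-1}C^{1/2}\preceq I,\qquad\operatorname{tr}R\le\theta(J_b).$$

When $\theta(J_b)\le2L$, estimate (12) gives

$$\|\chi\|_q\le2\sqrt\lambda/\varepsilon,\tag{23}$$

except with conditional probability $e^{-k/4}$.

Null steps do not use the residual, so $J_b$ is independent of $z_a,\dots,z_b$. By (22) and (23),

$$\|\zeta\|_q\le\frac2\varepsilon\sqrt{3t/M}\le0.35\sqrt t.$$

*The leftover term.* We first estimate $f$ as if the directions $v_{a+1},\dots,v_b$ were still available. Regard

$$\bar J=H_bP_a=\Lambda^{M^2}J_a+\Sigma^{1/2}\Gamma P_a$$

as a map on $V_a^\perp$, a space of dimension at least $n+k$. Here $\Gamma$ is standard and independent of $\mathcal F_a$, while $f$ is $\mathcal F_a$-measurable.

Condition on $\mathcal F_a$, and put $X=(\mu\Sigma)^{-1/2}\bar J$. Rotate the rows of $X$ so that $(\mu\Sigma)^{-1/2}f$ points along the first coordinate axis. The first row is then $\mu^{-1/2}(a_0+g)^T$, where $a_0$ is fixed and $g$ is standard and independent of the other rows.

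In (18) we always have $\operatorname{tr}R_1\ge k+\theta(\bar J)\ge k$. By (13) and (19), except with probability $e^{-k/12}$,

$$(a_0+g)^TR_1(a_0+g)\ge\tfrac12\operatorname{tr}R_1\ge\frac\mu{12\varepsilon}.$$

Now (18) and (22) give

$$\Phi:=f^T(\bar J\bar J^T+\mu\Sigma)^{-1}f\le48\varepsilon t.\tag{24}$$

Let $f=\bar J\bar u+(\mu\Sigma)^{1/2}\bar w$ be the decomposition of least norm. Thus $\bar u\in V_a^\perp$ and $|\bar u|^2+|\bar w|^2=\Phi$. We have

$$f=J_b\bar u+(\mu\Sigma)^{1/2}\bar w+\sum_{j=a+1}^b\langle\bar u,v_j\rangle\,H_bv_j.\tag{25}$$

Fix $j$ with $a<j\le b$. The vector $\bar u$ is a function of $x_0,\omega_1,\dots,\omega_a$ and of the pairs $(z_i,G_i)$. Given these and $\omega_{a+1},\dots,\omega_{j-1}$, the vector $v_j=\xi_j$ is uniform on the sphere of a space of dimension at least $k$. By (14),

$$|\langle\bar u,v_j\rangle|\le\frac{\varepsilon}{2M^2}\sqrt\Phi,$$

except with probability $2\exp(-k\varepsilon^2/(8M^4))$.

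Next, $H_{j-1}v_j=J_{j-1}v_j=0$. So (17) gives

$$H_bv_j=\sum_{i=j}^b\Lambda^{b-i}S\,G_i'v_j.$$

Given $(F,\omega)$, which determines $J_b$ and $v_j$, this vector is centered Gaussian with covariance at most $\Sigma$. By (23), $\|H_bv_j\|_q\le2/\varepsilon$.

Inserting these bounds in (25), and using (20) and (24), we obtain

$$\|f\|_q\le2\sqrt\Phi\le2\sqrt{48\varepsilon t}\le0.35\sqrt t.$$

Therefore $\|r_b\|_q^2\le0.49\,t$, which is (21). By the choice of $k$, the exceptional probabilities in one cycle add up to less than $d^{-2}$. So (21) holds for all $q\le100\ell$ with probability $1-O(d^{-1})$.

*Conclusion.* By (15), we may assume that the singular values of $H_N$ lie in $[d^{-2},3\sqrt d\,]$. Since $\mu_q\le d$, (21) gives

$$|r_N|^2\le5d\,t_{100\ell}\le d^{-48}.$$

The matrices $J_NJ_N^T$ and $H_NH_N^T$ differ by a matrix of rank at most $k$. So $J_NJ_N^T$ has at most $k$ eigenvalues below $d^{-4}$.

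Let $Z$ be the $n\times k$ matrix of partial derivatives of $F$ at $x_N$ with respect to the $k$ unused variables. It involves only entries of the $W_i$ with exactly one index above $\nu$. Hence it is standard given the whole run. Lemma 2.6, with $A=J_N^T$ and $B=Z^T$, yields

$$J_NJ_N^T+ZZ^T\succeq d^{-10}I.$$

Both $V_N^\perp$ and the unused coordinate directions are orthogonal to $x_N$. So $\sigma(x_N)\ge d^{-5}$, and (11) is proved. □

## 3. Complexity Analysis

Theorem 2.3 leaves out only $O(\ln d)$ equations of a square system. We satisfy these by repeating the method. Let $p=\max_ip_i$, and let

$$\mathcal N=\sum_i\binom{d-1+p_i}{p_i}$$

be the number of coefficients, that is, the size of the input.

**Theorem 3.1.** *Let $F$ be given by (2), with $n=d-1$. Put*

$$l=3k-1,\qquad\delta=d^{-24},\qquad R=\lceil d\,(2/\delta)^l\rceil.$$

*Run method (4) independently $R$ times on the first $d-3k$ equations, and test each output against (6) for the full system. Then:*

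(a) *With probability tending to one, uniformly in the degrees, some output is a starting point, and (3) converges from it to a nonzero real solution of (1) with the bound (8).*

(b) *The search uses $d^{O(\ln d)}$ evaluations and $\mathcal N d^{O(\ln d)}$ operations. This is always $\mathcal N^{O(\ln\mathcal N)}$. It is $\mathcal N^{O(1)}$ if $p\ge\ln d$, and $\mathcal N^{1+o(1)}$ if $p/\ln d\to\infty$.*

*Proof.* (a) We first show that two outputs $y,y'$ are nearly orthogonal. By (10), $y=\gamma x_\ell+\tilde y$, where $0<\gamma\le1$ is nonrandom and

$$|\tilde y|^2=1-\gamma^2\le\sum_{j>\ell}\tau_j\le(M+2)t_0.$$

Also, $x_\ell$ is a combination of $v_0,\dots,v_\ell$ whose coefficients are nonrandom and have squares adding up to one. Given $F$, the other run and the earlier steps, each of these $v_j$ is uniform on the sphere of a space of dimension at least $m$. Applying the first inequality of (14) step by step shows that (14) holds for $x_\ell$, with $\kappa=m$, given $F$ and the other run.

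Since

$$\langle y,y'\rangle=\gamma\langle x_\ell,y'\rangle+\gamma\langle\tilde y,x_\ell'\rangle+\langle\tilde y,\tilde y'\rangle,$$

we obtain

$$\mathbb P(|\langle y,y'\rangle|>\rho)\le4e^{-mt_0^2/2},\qquad\rho=(M+4)t_0.\tag{26}$$

Call an output $y$ a *hit* if $\sqrt{p_i}\,|F_i(y)|\le\delta$ for each of the last $l$ equations. These equations are independent of all the runs. So, given the runs, each output is a hit with probability

$$\vartheta=\mathbb P(|N(0,1)|\le\delta)^l\ge\Big(\frac{2\delta e^{-\delta^2/2}}{\sqrt{2\pi}}\Big)^l\ge(\delta/2)^l.$$

If $|\langle y,y'\rangle|\le\rho$, the correlation $\langle y,y'\rangle^{p_i}$ of $F_i(y)$ and $F_i(y')$ is at most $\rho^2$ in modulus. Bounding the bivariate Gaussian density by its maximum, we see that both outputs are hits with probability at most

$$\Big(\frac{4\delta^2}{2\pi\sqrt{1-\rho^4}}\Big)^l\le\vartheta^2e^{l\delta^2}(1-\rho^4)^{-l/2}=(1+o(1))\vartheta^2.$$

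Here we used $l\rho^4=O(\ell^{-1/7})$. The probability in (26) is $o(\vartheta^2)$, because $\ln(1/\vartheta)=O(\ell^2)$.

Let $Y$ be the number of hits. Then $\mathbb EY=R\vartheta\ge d$ and $\operatorname{Var}Y=o((\mathbb EY)^2)$. By Chebyshev's inequality, $Y\ge R\vartheta/2$ with probability tending to one.

It remains to bound the number of hits that are not starting points. Given $y$ and the first $d-3k$ equations, the gradients of the last $l$ equations on $y^\perp$ form a standard matrix $B$. This matrix is independent of their values at $y$.

Suppose (11) holds for the first $d-3k$ equations, and let $A$ be their Jacobian on $y^\perp$. Then $A^TA$ has exactly $l$ eigenvalues below $d^{-10}$. By Lemma 2.6, $\sigma(y)\ge d^{-8}$ with conditional probability $1-O(d^{-1/2})$. If $y$ is also a hit, then $|F(y)|\le\sqrt{l+1}\,\delta\le d^{-23}$.

By Theorem 2.3, the expected number of hits that are not starting points is therefore $O(R\vartheta d^{-1/2})$. By Markov's inequality, their number is below $R\vartheta/2$ with probability tending to one. So some output is a starting point, and Lemma 2.2 applies.

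(b) We have $R=d^{O(\ln d)}$, and one evaluation costs $d^{O(1)}\mathcal N$ operations. With $p'=\min(p,\lfloor\sqrt d\rfloor)$,

$$\mathcal N\ge(d/p')^{p'}\ge d^{p'/2}.$$

So the total cost is $\mathcal N^{1+O(\ln d/p')}$, which gives all three bounds. □

We next show that the order of $N$ in Theorem 2.3 cannot be improved. The following lemma is a crude quantitative form of the subordination relation for information-plus-noise matrices; compare [8]. An event is called *overwhelming* if it fails with probability $O(\exp(-d^{1/10}))$. For an $n\times d$ matrix $H$, put

$$Q(H,\lambda)=\lambda(\lambda^2I+HH^T)^{-1}.$$

**Lemma 3.2.** *Let $d-\sqrt d\le n\le d$, $d^{-1/50}\le\lambda\le1$ and $|\alpha|\le1$. Let $H=A+\alpha d^{-1/2}G$, with $A$ fixed and $G$ standard, and put $\gamma=d^{-1}\mathbb E\operatorname{tr}Q(H,\lambda)$. Then*

$$\|\mathbb EQ(H,\lambda)-Q(A,\lambda+\alpha^2\gamma)\|=O(d^{-2/5}).\tag{27}$$

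*Moreover, for each fixed $u$, except with probability $O(\exp(-d^{1/5}))$,*

$$|d^{-1}\operatorname{tr}Q(H,\lambda)-\gamma|\le d^{-1/4},\qquad\big|u^T[Q(H,\lambda)-Q(A,\lambda+\alpha^2\gamma)]u\big|\le d^{-1/4}|u|^2.$$

*Proof.* Write $\hat H=\begin{pmatrix}0&H\\-H^T&0\end{pmatrix}$ and $\mathcal R=(\lambda I+\hat H)^{-1}$. Then

$$\|\mathcal R\|\le1/\lambda,\qquad\mathcal R_{11}=Q(H,\lambda),\qquad\operatorname{tr}\mathcal R_{22}-\operatorname{tr}\mathcal R_{11}=(d-n)/\lambda.$$

As a function of $G$, the matrix $\mathcal R$ is $d^{-1/2}\lambda^{-2}$-Lipschitz in operator norm. Gaussian integration by parts gives

$$\mathbb E[(\hat H-\hat A)\mathcal R]=\frac{\alpha^2}d\,\mathbb E\left[\begin{pmatrix}(\operatorname{tr}\mathcal R_{22})I&-\mathcal R_{21}^T\\-\mathcal R_{12}^T&(\operatorname{tr}\mathcal R_{11})I\end{pmatrix}\mathcal R\right]=\alpha^2\gamma\,\mathbb E\mathcal R+O(d^{-1/2}\lambda^{-3}).$$

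The last step uses the Gaussian Poincaré inequality for $d^{-1}\operatorname{tr}\mathcal R_{11}$. Hence

$$\big((\lambda+\alpha^2\gamma)I+\hat A\big)\,\mathbb E\mathcal R=I+O(d^{-1/2}\lambda^{-3}).$$

The matrix on the left multiplying $\mathbb E\mathcal R$ has an inverse of norm at most $1/\lambda$, so (27) follows. The other two assertions follow from (27) and Gaussian concentration for Lipschitz functions [20]. □

**Theorem 3.3.** *Let $F$ be given by (2), with all $p_i=2$ and $d-\sqrt d\le n\le d-1$. Consider any randomized algorithm whose only access to $F$ is through at most $T=\lfloor\frac1{300}\ln d\rfloor$ adaptive evaluations of $(F,F')$, and which returns a unit vector $y$. Then $|F(y)|\ge d^{1/4}$ with probability tending to one.*

*Proof.* Orthonormalize the query points and the output, inserting new directions in case of linear dependence. This gives $v_0,\dots,v_T$ as in Lemma 2.4, with $\nu=d$ and $y\in V_T$. That lemma, with all $c_j=0$, gives

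$$F(v_j)=z_j/\sqrt2,\qquad F'(v_j)P_j=G_jP_j.$$

Fix a nonrandom unit vector $\alpha\in\mathbb R^{T+1}$. For this proof, put

$$f_i=d^{-1/2}F\Big(\sum_{j\le i}\alpha_jv_j\Big),\qquad H_i=d^{-1/2}\sum_{j\le i}\alpha_jG_j.$$

Since $F$ is quadratic,

$$f_i=u_i+\frac{\alpha_i^2z_i}{\sqrt{2d}},\qquad u_i=f_{i-1}+\alpha_iH_{i-1}v_i.\tag{28}$$

The pair $(z_i,G_i)$ is independent of $(u_i,H_{i-1})$.

Let $j$ be the first index with

$$\sum_{i>j}|\alpha_i|\le|\alpha_j|/10.\tag{29}$$

Before $j$, the tail sums of $|\alpha_i|$ shrink by a factor of at most $11$ per index. So $|\alpha_j|\ge11^{-T-1}$, and $\lambda:=\alpha_j^2\ge d^{-1/50}$. Put $Q_i=Q(H_i,\lambda)$ and $\psi_i=(f_i^TQ_if_i)^{1/2}$.

The estimates below hold simultaneously with overwhelming probability. First, $\|H_i\|\le3$ and $|z_i|\le2\sqrt d$, so that $|u_i|\le\ln d$.

For $i\ge j$, the matrix $\sqrt d\,H_i$ is $s$ times a standard matrix, where $0.99\le s^2\le1$ by (29). Applying (27) with $A=0$ gives $\gamma(\lambda+s^2\gamma)=1+o(1)$. Hence

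$$0.6\le d^{-1}\operatorname{tr}Q_i\le1.1.\tag{30}$$

Since $z_i$ is independent of $(u_i,H_i)$ and $\|Q_i\|\le d^{1/50}$, the tail bounds for Gaussian linear and quadratic forms give

$$\psi_i^2=u_i^TQ_iu_i+\frac{\alpha_i^4}{2d}\operatorname{tr}Q_i+O(d^{-1/5}).\tag{31}$$

In particular, $\psi_j\ge\lambda/2$.

For $i>j$, apply Lemma 3.2 conditionally, with $A=H_{i-1}$ and $u=u_i$. By (30) and the concentration of the trace, the corresponding $\gamma$ is at most $2$. Also $Q(A,\lambda')\succeq(\lambda/\lambda')Q(A,\lambda)$ for $\lambda'\ge\lambda$. So (31) gives

$$\psi_i^2\ge e^{-2\alpha_i^2/\lambda}\,u_i^TQ_{i-1}u_i-O(d^{-1/5}).$$

Using (28) and $H_{i-1}^TQ_{i-1}H_{i-1}\preceq\lambda I$, we get

$$\psi_i\ge e^{-\alpha_i^2/\lambda}\psi_{i-1}-|\alpha_i|\sqrt\lambda-O(d^{-1/10}).$$

By (29), it follows that

$$\psi_T\ge e^{-1/100}\frac\lambda2-\frac\lambda{10}-O(Td^{-1/10})\ge\frac\lambda3.$$

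Since $|f_T|^2\ge\lambda\psi_T^2$, we conclude that

$$\Big|F\Big(\sum_i\alpha_iv_i\Big)\Big|\ge\tfrac13\sqrt d\,\lambda^{3/2}\ge2d^{1/4}.$$

A union bound extends this to a $d^{-3}$-net of the unit sphere of $\mathbb R^{T+1}$ having $e^{O(\ln^2d)}$ points. Under (7), $F$ is $2d^{3/2}$-Lipschitz on the unit ball. So $|F|\ge d^{1/4}$ on the whole unit sphere of $V_T$, which contains $y$. □

**Remark 3.4.** (a) For quadratic systems with $d-\sqrt d\le n\le d-3k$, Theorems 2.3 and 3.3 show that the least number of evaluations before the switch to (3) is of exact order $\ln d$.

This does not depend on the exponents in (6). Suppose only that Newton's method on $y_0+X_{y_0}$ has errors at most $2^{1-2^j}$. Under (7), $O(\ln\ln d)$ further evaluations then give a unit vector with residual below one, so the lower bound still applies.

(b) Terms of lower degree may be arbitrary. Suppose (7) holds and $y$ is a starting point for $F$. Let $g_i$ be any polynomials with $\deg g_i<p_i$. As $t\to\infty$, the functions $t^{-p_i}(F_i+g_i)(tx)$ converge to $F_i(x)$, together with two derivatives, on bounded sets.

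Inequality (5) is strict at $y$, and (3) is affine invariant. So for all large $t$, Newton's method on $ty+X_y$, started at $ty$, converges to a real solution of $F+g=0$.

(c) Our methods are randomized, and the guarantees hold with high probability as $d\to\infty$. The constants were chosen to shorten the proofs and are far too large for practical use.

The exponent $O(\ln d)$ in Theorem 3.1 arises because each step of (4) gives up one direction. For quadratic systems, Theorem 3.3 shows that it cannot be removed by taking fewer steps. Whether square systems of bounded degree can be solved in polynomial time is left open.

We close with an example in which neither condition (5) nor the weaker condition of [1] holds at the initial guess.

**Example 3.5.** Let $n=d-1$ and all $p_i=2$. Let $y_0$ be a unit vector chosen independently of $F$. For $u\perp y_0$,

$$F(y_0+u)=z/\sqrt2+Ju+F(u),$$

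where $z$ and $J$ are standard, and $z$, $J$ and the restriction of $F$ to $y_0^\perp$ are independent. Hence $\eta\ge|J^{-1}z|/\sqrt2$.

Fix a unit vector $v\perp y_0$, and write $F(v)=z'/\sqrt2$. Since $F'(v)v=2F(v)$, every center-Lipschitz constant $M_0$ of $J^{-1}F'$ at $y_0$ satisfies $M_0\ge\sqrt2\,|J^{-1}z'|$. The same bound holds for $K$.

Each of $|J^{-1}z|$ and $|J^{-1}z'|$ has the law of $|z|/|g|$, where $g$ is an independent $N(0,1)$ variable. Therefore, with probability tending to one,

$$K\eta\ge\frac d{\ln d},\qquad M_0\eta\ge\frac d{\ln d}.$$

So (5) fails, and so does the condition $M_0\eta\le\frac12$ of [1] for the modified Newton method.

A uniformly chosen one of the $2^{d-1}$ complex projective solutions is real with probability $2^{-(d-1)/2}$ [16]. In contrast, Theorem 3.1 finds, with probability tending to one, a real point with $h\le1/d$ in $d^{O(\ln d)}$ operations. If $3k-1$ equations are removed, Theorem 2.3 finds such a point in $O(d^3\ln d)$ operations, for an input of about $d^3/2$ coefficients.
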